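\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=3.2cm]{geometry}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\vx}[1]{\mathit{#1}}

\title{On the Complexity of Secure Equilibria in Quantitative
Reachability/Safety Games: from NP to Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study secure equilibria, in pure strategies, of turn-based games on
finite graphs whose edges carry one positive integer cost per player. A
reachability player wants to reach his target early, and a safety player
wants to reach his target late or never. For every fixed number of players of
each kind, at least two in all, we determine the complexity of deciding
whether some secure equilibrium visits exactly a prescribed set of targets.
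With costs in binary, the problem is NP-complete for two players,
PSPACE-complete for three or more players of a single kind, and
EXPSPACE-complete for three players when both kinds occur. For four or more
players, when both kinds occur, it is undecidable, even if all costs are $1$
or $2$. Finite memory suffices to realize the costs of any secure equilibrium,
but in the last case the memory needed has no computable bound.
\end{abstract}

\section{Introduction}

\paragraph{General framework.}
A system whose components pursue their own goals can be modeled as a
multiplayer game on a finite graph, and a design for it as an equilibrium. The
\emph{secure equilibria} of Chatterjee, Henzinger and
Jurdzi\'nski~\cite{CHJ} were introduced for this purpose. No component can
lower its own cost by deviating, and none can keep its cost while hurting
someone and helping no one. Knowing that an equilibrium exists is rarely
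enough, because it may be one in which nobody achieves anything. A designer
needs an equilibrium that meets given requirements and that finite-state
machines can implement.

\paragraph{Reachability meets safety.}
Brihaye, Bruy\`ere and De~Pril~\cite{BBD} developed this program for players
who want to reach a target quickly. They construct finite-memory Nash
equilibria for any number of players, and finite-memory secure equilibria for
two players. They can also preserve the \emph{type} of a given equilibrium,
which is the set of players whose target is visited. Their method is to
unravel the graph up to a finite depth. They extend the existence of Nash
equilibria to safety objectives and, separately, to tuples of costs on edges.
They then ask about secure equilibria with more players, about the amount of
memory needed, and about the complexity of finding equilibria that meet
requirements. We address these three questions together, in the model that
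combines their two extensions.

\paragraph{Related work.}
For multiplayer reachability games with unit costs, Brihaye et
al.~\cite{BBDG} decide the existence of a secure equilibrium in exponential
space and show that finite memory suffices. De~Pril et al.~\cite{DFKSV} prove
that secure equilibria exist whenever payoffs are bounded and continuous,
which covers our games. Secure equilibria under constraints have been studied
for two players with several quantitative payoffs~\cite{BMR}, and for many
players with qualitative $\omega$-regular objectives, where the problem is in
PSPACE for Muller conditions~\cite{MTS}. In quantitative reachability games,
constrained existence is NP-complete for Nash equilibria~\cite{BBGT,BGR} and,
with unit costs, PSPACE-complete for subgame perfect
equilibria~\cite{BBGRB}. Undecidability results for equilibria are known in
richer models, which have probabilities~\cite{UW} or counters that can go
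both up and down~\cite{BRB}.

We borrow several ideas. The game in which one player justifies the entries of
a computation table goes back to~\cite{CKS}. Jan\v{c}ar, Osi\v{c}ka and
Sawa~\cite{JOS} use it to prove that existential countdown games are
EXPSPACE-hard, and our three-player lower bound adapts their encoding. Larsson
and W\"astlund~\cite{LW} showed that games with several decreasing heaps can
simulate cellular automata. Lemma~\ref{lem:belt} is an analogue of the belt
theorem for one-counter nets~\cite{HLMT,JOS}, and we prove it directly.

\paragraph{Our contribution.}
Fix the numbers $r$ of reachability players and $s$ of safety players.
Theorem~\ref{thm:main} gives the complexity of deciding whether a secure
equilibrium of a given type exists, for positive integer costs in binary.
\begin{center}
\begin{tabular}{l|c|c|c}
 & \ $r+s=2$\ \ & $r+s=3$ & $r+s\ge4$\\ \hline
$r=0$ or $s=0$\ \ & \ NP-complete\ \ & PSPACE-complete & \ PSPACE-complete\\
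$r,s\ge1$ & NP-complete & \ EXPSPACE-complete\ \ & undecidable
\end{tabular}
\end{center}
The undecidable case involves no chance, no hidden information and no negative
cost. We show that the secure equilibria of four-player games with costs $1$
and $2$ can describe every recursively enumerable set. Although finite memory
always suffices, it follows that no computable amount of memory, and no
computable unraveling depth, is enough to preserve types.

Each ingredient is needed. The problem is decidable for any number of players
if there is only one kind of objective, if all costs are $1$, or if secure
equilibria are replaced by Nash equilibria.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} introduces the games and states the main theorem.
Section~\ref{sec:out} describes the outcomes of secure equilibria. The lower
bounds are proved in Section~\ref{sec:low} and the upper bounds in
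Section~\ref{sec:up}. Section~\ref{sec:var} treats Nash equilibria and unit
costs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions}

\begin{definition}
A \emph{game} consists of
\begin{itemize}
\item a finite set $\Pi$ of $n$ players, divided into \emph{reachability
players} and \emph{safety players};
\item a finite directed graph $(V,E)$ without dead ends, an initial vertex
$v_0$, and a partition $(V_i)_{i\in\Pi}$ of $V$;
\item for each player $i$, a \emph{target} $F_i\subseteq V$ and a cost
function $w_i:E\to\N\setminus\{0\}$.
\end{itemize}
Its \emph{signature} $(r,s)$ gives the numbers of reachability and safety
players. It is \emph{mixed} if $r,s\ge1$.
\end{definition}

Costs are written in binary, and $W$ denotes the largest one. A \emph{sink} is
a vertex whose only outgoing edge is a loop. We allow parallel edges in
constructions, since they can be removed by doubling all costs and splitting
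every edge in two.

A \emph{play} is an infinite path from $v_0$. For any infinite path $\pi$, the
\emph{time} $T_i(\pi)$ is the sum of $w_i$ along $\pi$ up to the first vertex
in $F_i$, or $\infty$ if there is no such vertex. Put $\eps_i=1$ for a
reachability player and $\eps_i=-1$ for a safety player. Player $i$ wants to
minimize his \emph{cost} $\eps_iT_i$. We write $T=(T_i)_{i\in\Pi}$.

A \emph{strategy} of player $i$ selects an outgoing edge after each finite
path ending in $V_i$. It has \emph{finite memory} if a finite automaton with
output computes it. A profile of strategies determines one play, its
\emph{outcome}. The \emph{type} of the profile is the set of players whose
time on the outcome is finite.

For $x,y\in(\N\cup\{\infty\})^\Pi$, we write $x\prec_jy$ if
\[
\eps_jy_j<\eps_jx_j,\qquad\text{or}\qquad
y_j=x_j,\quad \eps_iy_i\ge\eps_ix_i\text{ for all }i,\quad\text{and } y\ne x .
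\]

\begin{definition}[\cite{CHJ,BBDG,DFKSV}]
A profile with outcome $\rho$ is a \emph{secure equilibrium} if no player $j$
can, by changing only his own strategy, obtain an outcome $\rho'$ with
$T(\rho)\prec_jT(\rho')$.
\end{definition}

Such a change is a \emph{profitable deviation}. Nash equilibria are obtained
by keeping only the first alternative in the definition of $\prec_j$.

\begin{example}\label{ex:parity}
Player $0$ has target $\{v_0\}$, so he cares only about the others. Player $1$
is a reachability player with target $\{D\}$, and player $2$ is a safety
player with target $\{D,D'\}$, where $D$ and $D'$ are sinks. From $v_0$,
player $0$ moves to $A$ or $B$. At $A$, player $1$ loops or moves to $C$,
where player $2$ chooses $D$ or $D'$. At $B$, player $0$ loops or moves to
$D$. The costs $(w_1,w_2)$ are $(4,4)$ on the loop at $B$, $(5,4)$ on $(B,D)$,
$(1,1)$ on $(C,D')$, and $(2,2)$ elsewhere.

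The play $\rho_k=v_0A^{k+1}CD^\omega$ has $T_1=T_2=2k+6$. It is the outcome of
a Nash equilibrium for every $k$, because player $2$ can threaten to choose
$D'$. By looping $\ell$ times at $B$, player $0$ obtains the times
$(4\ell+7,4\ell+6)$. This is profitable iff
$4\ell+6\le2k+6\le4\ell+7$. Hence $\rho_k$ is the outcome of a secure
equilibrium iff $k$ is odd. With opponents of both kinds, a deviating player
has to match the equilibrium exactly.
\end{example}

We study the following questions.

\begin{problem}\label{pb:type}
Given a game and $I\subseteq\Pi$, is there a secure equilibrium of type $I$?
This is the \emph{type problem}. In the \emph{constrained problem}, each $T_i$
with $i\in I$ must also lie in a given, possibly unbounded, interval with
endpoints in binary.
\end{problem}

\begin{problem}\label{pb:mem}
If there is a secure equilibrium of type $I$, how much memory is needed to
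obtain one?
\end{problem}

\begin{theorem}\label{thm:main}
Fix a signature with $n\ge2$ players. The type problem and the constrained
problem are both
\begin{enumerate}
\item[(i)] NP-complete if $n=2$;
\item[(ii)] PSPACE-complete if $n\ge3$ and the signature is not mixed;
\item[(iii)] EXPSPACE-complete if $n=3$ and the signature is mixed;
\item[(iv)] complete for the recursively enumerable sets if $n\ge4$ and the
signature is mixed, even if all costs are in $\{1,2\}$.
\end{enumerate}
\end{theorem}

We prove the lower bounds for the type problem and the upper bounds for the
constrained problem.

\subsection{Two-player Zero-sum Games}

We often let one player face the \emph{coalition} of all the others. The
following facts are classical. A strategy is \emph{memoryless} if it depends
only on the current vertex.

\begin{proposition}\label{prop:zs}
Consider two opponents on a graph with $k$ vertices.
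\begin{enumerate}
\item[(i)] \textup{\cite{GTW}} In a B\"uchi game, one side has a memoryless
winning strategy from each vertex. The winner can be computed in polynomial
time.
\item[(ii)] \textup{\cite{KBB}} Let one side minimize and the other maximize
the time to a target, with costs in $\{1,\dots,W\}$. Every vertex $u$ has a
value $\Val(u)$, computable in polynomial time, and both sides have memoryless
optimal strategies. Finite values are below $kW$. Outside the target,
$\Val(u)$ is the minimum or maximum, according to the owner of $u$, of
$w(u,u')+\Val(u')$ over the edges $(u,u')$.
\item[(iii)] \textup{\cite{EM}} In a mean-payoff game with real weights, every
vertex has a value and both sides have memoryless optimal strategies.
\end{enumerate}
\end{proposition}

\section{Outcomes of Secure Equilibria}\label{sec:out}

We first give the positive half of the answer to Problem~\ref{pb:mem}.

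\begin{theorem}\label{thm:fm}
Every game has a secure equilibrium. For every secure equilibrium there is a
finite-memory one with the same times. The constrained problem is recursively
enumerable.
\end{theorem}

Existence is due to~\cite{DFKSV}. The rest follows from the usual description
of outcomes by punishments, as in~\cite{BBD,BMR,MTS}. We express it in terms
of the times that remain.

A \emph{configuration} is a pair $(v,x)\in V\times(\N\cup\{\infty\})^\Pi$ such
that $x_i=0$ whenever $v\in F_i$. It is \emph{initial} if $v=v_0$, and $x_i=0$
only when $v_0\in F_i$. There is a \emph{step} $(v,x)\to(v',x')$ if
$(v,v')\in E$ and, for each $i$,
\begin{itemize}
\item either $x_i=x_i'=0$,
\item or $x_i=w_i(v,v')+x_i'$, and $x_i'=0$ only when $v'\in F_i$.
\end{itemize}
The \emph{run} of a play $\rho$ is the sequence $(\rho_k,x^k)_{k\ge0}$, where
$x^k_i=0$ if $\rho_0\cdots\rho_k$ visits $F_i$, and
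$x_i^k=T_i(\rho_k\rho_{k+1}\cdots)$ otherwise. Since costs are positive, runs
are exactly the infinite sequences of steps from initial configurations. We
have $x^0=T(\rho)$, and $x^k$ is eventually a constant vector of
$\{0,\infty\}^\Pi$.

Let $T^x(\pi)$ be $T(\pi)$ with coordinate $i$ replaced by $0$ whenever
$x_i=0$. For every infinite path $\pi$ from $\rho_k$,
\begin{equation}\label{eq:shift}
T(\rho)\prec_jT(\rho_0\cdots\rho_{k-1}\pi)\iff x^k\prec_jT^{x^k}(\pi).
\end{equation}
A configuration $(v,x)$ is \emph{unstable} if the owner $j$ of $v$ can force,
from $v$ and against the coalition, a path $\pi$ with $x\prec_jT^x(\pi)$.
Otherwise it is \emph{stable}.

\begin{lemma}\label{lem:char}
Stability is decidable. A play is the outcome of a secure equilibrium iff all
configurations of its run are stable. If such a play is ultimately periodic,
the equilibrium can be chosen with finite memory.
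\end{lemma}

\begin{proof}
Attach to each player $i$ a \emph{monitor} that compares $T_i^x$ with $x_i$.
While the comparison is \emph{pending}, the monitor counts down from $x_i$. It
then stays in one of the states \emph{early}, \emph{exact} and \emph{late}. If
$x_i=0$ it starts in \emph{exact}. If $x_i=\infty$ it is pending until $F_i$
is visited, and pending forever counts as exact. Along any path the monitors
are eventually constant, and their limit decides whether $x\prec_jT^x(\pi)$.
Stability is therefore a B\"uchi game on the product of the graph and the
monitors, and Proposition~\ref{prop:zs}(i) applies.

If $(\rho_k,x^k)$ is unstable, its owner can follow $\rho$ up to position $k$
and then use his winning strategy. By~\eqref{eq:shift}, this is profitable
against every profile with outcome $\rho$.

Suppose now that all configurations are stable. For each of them, fix a
finite-memory winning strategy of the coalition. Let the players follow
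$\rho$. If the owner of $\rho_k$ is the first to leave it, the others use the
strategy fixed for $(\rho_k,x^k)$, started at $\rho_k$. By~\eqref{eq:shift},
this profile is secure. If $\rho$ is ultimately periodic then so is its run,
and the profile has finite memory. \qed
\end{proof}

Call $(v,x)$ \emph{final} if $x\in\{0,\infty\}^\Pi$ and it starts an infinite
sequence of steps through stable configurations. As $x$ is constant on such a
sequence, this is checked with $|V|$ stability tests and a search for a cycle.
A \emph{witness} is a finite sequence of steps through stable configurations,
from an initial configuration to a final one. By Lemma~\ref{lem:char}, $x$ is
the time vector of a secure equilibrium iff some witness starts at $(v_0,x)$.

\begin{proof}[of Theorem~\ref{thm:fm}]
Theorem~1 of~\cite{DFKSV} gives a secure equilibrium in every
perfect-information game with countably many states, finite action sets and
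bounded continuous payoffs. It applies to the payoffs $\eps_i/(1+T_i)$, which
represent our preferences and are continuous because costs are positive
integers.

The run of a secure outcome contains only finitely many distinct
configurations. Cut it at its first repetition and repeat the loop forever.
This gives an ultimately periodic stable run with the same initial
configuration, and Lemma~\ref{lem:char} applies. Finally, witnesses can be
enumerated and checked. \qed
\end{proof}

\section{Lower Bounds}\label{sec:low}

The main result of this section is the following.

\begin{theorem}\label{thm:re}
Fix a mixed signature with at least four players. From a machine enumerating a
set $Q\subseteq\N$, one can construct a game with this signature, with costs
in $\{1,2\}$ and with two distinguished players $1$ and $2$, such that
\[
\{T_1(\rho)-T_2(\rho)\mid \rho\text{ is the outcome of a secure equilibrium of
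type }\Pi\}=\{4p\mid p\in Q\}.
\]
The game has exactly one other secure outcome.
\end{theorem}

\begin{corollary}\label{cor:und}
For each such signature and costs in $\{1,2\}$, the following hold.
\begin{enumerate}
\item[(i)] The type problem is hard for the recursively enumerable sets.
\item[(ii)] It is undecidable whether all secure equilibria have the same
outcome.
\item[(iii)] No computable function of the game bounds the least memory of a
secure equilibrium of type $\Pi$, when one exists. The same is true of the
least number of moves within which such an equilibrium visits all targets.
\end{enumerate}
\end{corollary}

\begin{proof}
Items (i) and (ii) follow by reduction from the nonemptiness of $Q$. A profile
with at most $K$ memory states per player has an outcome $\alpha\beta^\omega$
with $|\alpha\beta|\le|V|K^n$. Either bound in (iii) would thus leave finitely
many candidate witnesses, and would decide the type problem. \qed
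\end{proof}

The proof of Theorem~\ref{thm:re} develops Example~\ref{ex:parity}. The
outcome of the equilibrium computes nothing. Its times merely name a cell in
the computation table of a Turing machine. A deviating player can match these
times exactly when he can prove that the cell is unmarked.
Lemma~\ref{lem:frame} reduces equilibria to such a matching game, and
Lemma~\ref{lem:table} shows how the game checks a table.

\subsection{Offers and Tests}

The construction involves a player $0$ and \emph{observed} players
$1,\dots,d$, with $d\ge2$. Any further player owns no vertex and has target
$\{v_0\}$. Let $a$ be an observed player, chosen to be a reachability player
if possible.

We are given an \emph{offer graph} with entry $\vx{off}$ and a \emph{test
graph} with entry $\vx{test}$. They share only a sink $\vx{end}$, which lies
in $F_1\cap\dots\cap F_d$. The test graph is owned by $0$ and $a$. We add the
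paths
\[
v_0\to o\to\vx{off},\qquad v_0\to u\to\vx{test},\qquad u\to\vx{out},
\]
where $0$ owns $v_0$, $a$ owns $u$, and $\vx{out}$ is a sink. The edge
$(u,\vx{out})$ costs $1$ for everybody, and the other four edges cost $2$. The
vertices $\vx{off}$ and $\vx{test}$ are in $F_0$. The sink $\vx{out}$ is in
$F_i$ iff $i\in\{0,a\}$ and $i$ is a reachability player. We assume one of the
following.
\begin{itemize}
\item The observed players have a single kind, the offer graph is one edge to
$\vx{end}$, and every infinite path of the test graph reaches $\vx{end}$.
\item Player $a$ is a reachability player and some observed player $b$ is a
safety player. The offer graph is owned by $a$, except for a last vertex $g$
owned by $b$. This vertex is reachable from all the vertices of $a$ in the
offer graph, and is its only access to $\vx{end}$. The successors of $g$ are
$\vx{end}$ and a sink $\vx{trap}$ that lies in $F_b$ only, and
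$w_b(g,\vx{trap})=1<w_b(g,\vx{end})$.
\end{itemize}
Targets contain no other vertices, and unspecified costs are $1$.

An \emph{offer} is a path from $\vx{off}$ to its first arrival at $\vx{end}$.
Let $z$ be its vector of costs for the observed players. The offer is
\emph{beaten} if, from $\vx{test}$, player $0$ can force a path to $\vx{end}$
with a vector of costs $y\neq z$ such that $\eps_iy_i\ge\eps_iz_i$ for
$1\le i\le d$.

\begin{lemma}\label{lem:frame}
The outcomes of the secure equilibria of type $\Pi$ are exactly the plays that
follow an unbeaten offer. Under the second assumption, the only other secure
outcome is $v_0\,u\,\vx{out}^\omega$.
\end{lemma}

\begin{proof}
A play has type $\Pi$ iff it reaches $\vx{end}$. It then has $T_0=4$, and both
$0$ and $a$ have a strictly lower cost on $v_0\,u\,\vx{out}^\omega$. So a
secure outcome of type $\Pi$ avoids $u$ and follows an offer. If this offer is
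beaten, player $0$ deviates to $u$. Either $a$ moves to $\vx{out}$, or
player $0$ keeps $T_0=4$ and beats the offer. Both cases are profitable.

Conversely, let $\rho$ follow an unbeaten offer. By determinacy, $a$ has a
strategy in the test graph that prevents it from being beaten. Let the players
follow $\rho$. At $u$, player $a$ moves to $\vx{test}$ and uses this strategy.
At $g$, player $b$ moves to $\vx{trap}$ if the play has left $\rho$.

If $a$ leaves $\rho$, he gets $T_a=\infty$. If $b$ does, he reaches $F_b$
earlier. If $0$ does, his own time remains $4$, so he gains nothing when
$\vx{end}$ is reached. If $\vx{end}$ is not reached then the cost of $b$
decreases, and again the deviation is not profitable. The profile is secure.

Under the second assumption, $v_0\,u\,\vx{out}^\omega$ is the unique best play
for both $0$ and $a$. So it is a secure outcome, and no other play through $u$
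is. No secure outcome reaches $\vx{trap}$, because $b$ prefers $\vx{end}$. If
a play cycles forever among the vertices of $a$ in the offer graph, then $a$
can go to $g$. He either reaches his target, or hurts $b$ and changes no other
time. Both cases are profitable. \qed
\end{proof}

\subsection{Checking a Computation Table}

A \emph{table} consists of sets $D_0\subseteq D\subseteq\N\times\Z^{e-1}$, a
map $c$ from $D$ to a finite alphabet $\Gamma$, three shifts
$s_{-1},s_0,s_1\in\Z^e$ with positive first coordinates, and a rule
$\Phi:\Gamma^3\to\Gamma$. We require that, for all $z\in\Z^e$,
\begin{enumerate}
\item[(T1)] $z\in D\setminus D_0$ iff the three points $z-s_\delta$ are in
$D$;
\item[(T2)] in that case, $c(z)=\Phi(c(z-s_{-1}),c(z-s_0),c(z-s_1))$.
\end{enumerate}

A \emph{checker} for the table is a graph with edge labels in $\Z^e$, of the
following form. Player $0$ owns a vertex $[\gamma]$ for each
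$\gamma\in\Gamma$. Player $a$ owns a vertex $[\bar\gamma]$ for each
$\bar\gamma=(\gamma_{-1},\gamma_0,\gamma_1)\in\Gamma^3$. There are edges
\[
[\Phi(\bar\gamma)]\to[\bar\gamma]\to[\gamma_\delta]\qquad(\delta=-1,0,1)
\]
whose two labels add up to $s_\delta$. From $[\gamma]$, player $0$ may also
leave for good through an \emph{exit graph} that he owns. For some fixed
vector $\kappa$, the label sums of the paths from $[\gamma]$ through this
graph to $\vx{end}$ are exactly the vectors $z+\kappa$ with $z\in D_0$ and
$c(z)=\gamma$.

\begin{lemma}\label{lem:table}
From $[\gamma]$, player $0$ can force a path to $\vx{end}$ with label sum
$z+\kappa$ iff $z\in D$ and $c(z)=\gamma$.
\end{lemma}

\begin{proof}
Let $z\in D$ and $c(z)=\gamma$. If $z\in D_0$, player $0$ exits. Otherwise he
chooses the triple $(c(z-s_\delta))_\delta$, and wins by induction on the
first coordinate of $z$.

Conversely, by K\"onig's lemma a winning strategy reaches $\vx{end}$ within a
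bounded number of moves, and we use induction on this bound. If the strategy
exits at once, then $z\in D_0$ and $c(z)=\gamma$. If it chooses $\bar\gamma$,
then $z-s_\delta\in D$ and $c(z-s_\delta)=\gamma_\delta$ for all $\delta$. By
(T1) and (T2), $z\in D$ and $c(z)=\Phi(\bar\gamma)=\gamma$. \qed
\end{proof}

\subsection{Four Players}

\begin{proof}[of Theorem~\ref{thm:re}]
Choose three observed players with $\eps_1=\eps_2=\eps$ and $\eps_3=-\eps$,
and let $0$ be any other player. Take a deterministic Turing machine that
starts at cell $0$ of a blank two-way tape and runs forever. It enumerates $Q$
on one track. On a second track, it eventually marks the cell $p\ge0$ iff
$p\in Q$. The \emph{content} of a cell is its symbol, together with the
control state if the head is there.

\emph{The table.} Let
\[
D=\{(2t,p)\mid |p|\le t\},\qquad D_0=\{(2t,p)\in D\mid |p|\ge t-1\},\qquad
s_\delta=(2,\delta).
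\]
On $D_0$, let $c$ be a new unmarked symbol $\sharp$. Elsewhere, let $c(2t,p)$
be the content of cell $p$ after $t-2$ steps. Both sides of (T1) say that
$z=(2t,p)$ with $|p|\le t-2$. For (T2), the point $(4,0)$ is the only point
whose three predecessors carry $\sharp$, so we let $\Phi(\sharp,\sharp,\sharp)$
be the initial content of cell $0$. For $t\ge3$, a predecessor in $D_0$
corresponds to a cell at distance at least $t-2$ from the origin, which the
head has not reached after $t-3$ steps. On the other triples we can therefore
take for $\Phi$ the local rule of the machine, reading $\sharp$ as a blank.

\emph{The graphs.} All labels have the form $(1,\delta)$ with
$\delta\in\{-1,0,1\}$. In the checker, we split $s_\delta$ as
$(1,0)+(1,\delta)$. Observe that
$D_0=\{(2k,\pm k),(2k+2,\pm k)\mid k\ge0\}$. For each sign, an edge labeled
$(1,0)$ leads from $[\sharp]$ to a vertex on a two-edge cycle of sum
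$(2,\pm1)$. From that vertex, a path of one edge and a path of three edges,
all labeled $(1,0)$, lead to $\vx{end}$. This is an exit graph with
$\kappa=(2,0)$. The other symbols have no exit.

The vertex $\vx{test}$ belongs to player $0$ and has an edge labeled $(1,0)$
to $[\gamma]$ for every unmarked $\gamma$. By Lemma~\ref{lem:table}, player
$0$ can force the sum $z+(3,0)$ from $\vx{test}$ iff $z\in D$ and $c(z)$ is
unmarked.

The vertex $\vx{off}$ lies on two cycles of two edges each, with sums $(2,0)$
and $(2,1)$. A path of three edges labeled $(1,0)$ leads from it through $g$
to $\vx{end}$. The sums of the offers are thus the vectors $(2t,p)+(3,0)$ with
$0\le p\le t$.

\emph{The costs.} An edge labeled $(1,\delta)$ has
\[
(w_1,w_2,w_3)=(6+2\delta,\ 6-2\delta,\ 4),
\]
except that $w_1=6+\eps$ on the edges leaving $\vx{test}$. The other players
pay $4$ on labeled edges. An offer with sum $(\ell,p)$ and a test path with
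sum $(\ell',p')$ cost, respectively,
\[
(6\ell+2p,\ 6\ell-2p,\ 4\ell)\qquad\text{and}\qquad
(6\ell'+2p'+\eps,\ 6\ell'-2p',\ 4\ell').
\]
These vectors always differ, by parity. With $\lambda=\eps(\ell'-\ell)$ and
$\mu=\eps(p'-p)$, the three inequalities needed to beat the offer are
\[
6\lambda+2\mu+1\ge0,\qquad 6\lambda-2\mu\ge0,\qquad \lambda\le0.
\]
The first two give $12\lambda+1\ge0$. Hence the only integer solution is
$\lambda=\mu=0$. An offer is therefore beaten iff player $0$ can force exactly
its label sum.

It follows that an offer with sum $(2t,p)+(3,0)$ is unbeaten iff $c(2t,p)$ is
marked. For a given $p$, this happens for some $t$ iff $p\in Q$. The
corresponding play has $T_1-T_2=4p$, so Lemma~\ref{lem:frame} gives the stated
description of the secure outcomes. Finally, all costs on labeled edges lie
between $4$ and $8$. Each such edge can be replaced by a path of four edges
with costs in $\{1,2\}$, which changes no time. \qed
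\end{proof}

\subsection{The Other Signatures}

\begin{proposition}\label{prop:low}
The type problem is EXPSPACE-hard for mixed signatures with three players,
PSPACE-hard for non-mixed signatures with at least three players, and NP-hard
for all signatures with two players.
\end{proposition}

\begin{proof}
\emph{Three players, mixed signature.} We observe a reachability player $1$
and a safety player $2$. Labels are positive integers. An edge labeled $\ell$
costs $2\ell$ for everybody, except that player $1$ pays one more on the edges
leaving $\vx{test}$. As in Example~\ref{ex:parity}, an offer is beaten iff
player $0$ can force exactly its label sum.

Fix a language in EXPSPACE. From an input word, we compute in polynomial time
a number $q\ge1$ in unary and a deterministic machine with the following
properties, where $m=2^q+2$. It starts at cell $1$ of a blank tape, stays in
the cells $1,\dots,m-1$, runs forever, and marks some cell iff the word is in
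the language.

Take $D=\N$, $D_0=\{0,\dots,m\}$ and $s_\delta=m+\delta$. Let $c(tm)=\sharp$,
and for $1\le p<m$ let $c(tm+p)$ be the content of cell $p$ after $t$ steps.
This is a table, whose rule is the local rule of the machine with $\sharp$ as
a fixed wall. In the checker we split $s_\delta$ as $1+(m+\delta-1)$ and take
$\kappa=q$. The exits from $[\sharp]$ are two edges labeled $q$ and $q+m$. The
exit from $[c(1)]$ is an edge labeled $q+1$. The exit from the blank symbol is
an edge labeled $2$, followed by a pair of parallel edges labeled $1$ and
$1+2^k$ for each $0\le k<q$. Its sums are $q+2,\dots,q+m-1$, as required.

From $\vx{test}$, player $0$ has an edge labeled $3$ to every unmarked
$[\gamma]$. The vertex $\vx{off}$ has a loop labeled $1$ and an edge labeled
$q+2$ to $g$, and $(g,\vx{end})$ is labeled $1$. The offers have the sums
$z+q+3$ with $z\in\N$. By Lemma~\ref{lem:table}, such an offer is unbeaten iff
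$c(z)$ is marked. We conclude with Lemma~\ref{lem:frame}.

\emph{A single kind.} Let $\eps$ be the common sign. In a subset-sum game, a
universal and an existential player alternately pick one number from each of
$k$ given pairs of natural numbers. The existential player wins if the sum is
a given $\tau$. Deciding the winner is PSPACE-complete~\cite[Lemma~2]{FJ}.

Let $M$ bound $\tau$ and all the numbers, and observe two players. The test
graph is a chain of $k$ pairs of parallel edges, in which $0$ is the
existential player. The edge for the number $c$ costs $(2+2c,\,2+2M-2c)$, and
we add $\eps$ to $w_1$ on the first pair. The single offer costs
$(2k+2\tau,\,2k+2kM-2\tau)$. A path with sum $\sigma$ satisfies the
inequalities needed to beat it iff $2\eps(\sigma-\tau)+1\ge0$ and
$\eps(\sigma-\tau)\le0$, that is, iff $\sigma=\tau$. By Lemma~\ref{lem:frame},
type $\Pi$ is achievable iff the universal player wins.

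\emph{Two players.} Take a subset-sum instance $c_1,\dots,c_k,\tau$ with
$\tau\le M=\sum_lc_l$. Put $C=2M+2$ and $L=(k+3)C$. The play passes through
$v_0\in V_1$, then $v_1\in V_2$, and then enters a chain of $k$ pairs of edges
owned by player $1$. The $l$-th pair costs $(C,C)$ and
$(C+2\eps_1c_l,\,C-2\eps_2c_l)$. At the end of the chain, player $2$ chooses
between two sinks $\vx{end}$ and $\vx{trap}$, both in $F_1\cap F_2$. The edge
to $\vx{trap}$ costs $C+\eps_i(2M+1)$ for player $i$, and the three remaining
edges cost $C$. A play to $\vx{end}$ that selects the sum $\sigma$ gives the
players the costs $\eps_1L+2\sigma$ and $\eps_2L-2\sigma$.

We let player $1$ quit at $v_0$, to a sink in $F_1$ only, with cost
$\eps_1L+2\tau+1$. We let player $2$ quit at $v_1$, to a sink in $F_2$ only,
with total cost $\eps_2L-2\tau+1$. Both options are realized by positive edge
costs. A secure outcome of type $\{1,2\}$ must reach $\vx{end}$, and the two
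options force $\sigma=\tau$. Conversely, fix a path with $\sigma=\tau$ and let
player $2$ answer every other path with $\vx{trap}$. Then whoever leaves the
outcome strictly increases his own cost. \qed
\end{proof}

\section{Upper Bounds}\label{sec:up}

\begin{theorem}\label{thm:up}
The constrained problem is in PSPACE for non-mixed signatures, even if the
number of players is part of the input. It is in NP for two players, and in
EXPSPACE for three players.
\end{theorem}

Together with Theorem~\ref{thm:fm}, Corollary~\ref{cor:und} and
Proposition~\ref{prop:low}, this proves Theorem~\ref{thm:main}. All three
algorithms search for a witness. We first remove the cost of the deviating
player from the definition of stability. We then study how stability depends
on the remaining coordinates. Throughout, $B=2(n+1)|V|W$.

\subsection{Removing the Cost of the Deviating Player}

As in~\cite{DFKSV}, we restrict the graph to optimal moves. Let $\Val_j$ be
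the value of $T_j$ when $j$ minimizes his cost against the coalition. An edge
$(u,u')$ with $u\notin F_j$ is \emph{tight} if
$\Val_j(u)=w_j(u,u')+\Val_j(u')$.

The graph $G_j$ has two layers. The lower layer is a copy of $(V,E)$. The
upper layer is a copy of $V\setminus F_j$ with the tight edges only, and those
that enter $F_j$ lead to the lower layer. So $G_j$ has at most $2|V|$ vertices
and no dead end. Owners, costs and targets are inherited. For a configuration
$(v,x)$, let $q(v,x)$ be the lower copy of $v$ if $x_j=0$, and the upper copy
otherwise.

In the \emph{harm game for $x$}, played on $G_j$, player $j$ wins a path $\pi$
if $\eps_iT_i^x(\pi)\ge\eps_ix_i$ for all $i\ne j$, with at least one strict
inequality. This game is determined, by the monitor construction of
Lemma~\ref{lem:char}.

\begin{lemma}\label{lem:own}
Let $(v,x)$ be a configuration with $v\in V_j$. If
$x_j\notin\{0,\Val_j(v)\}$, it is unstable iff $\eps_j\Val_j(v)<\eps_jx_j$.
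Otherwise, it is unstable iff $j$ wins the harm game for $x$ from $q(v,x)$.
\end{lemma}

\begin{proof}
The first claim follows from the existence of optimal strategies. For $x_j=0$,
the second claim is the definition of stability. Let $x_j=\Val_j(v)>0$. Along
tight edges, a finite value decreases by the cost of each edge until $F_j$ is
reached, and an infinite value stays infinite. So every infinite path of $G_j$
from $q(v,x)$ has $T_j=x_j$.

Suppose that one side takes the first non-tight edge before $F_j$ is reached.
Its opponent can then switch to an optimal strategy and make $T_j$ differ from
$x_j$ in the direction that the opponent prefers. Hence a winning strategy of
either side in the harm game extends to a winning strategy in the game that
defines stability. \qed
\end{proof}

\subsection{A Single Kind of Objective}

\begin{lemma}\label{lem:cap}
Suppose that the players in $A=\{i\ne j\mid x_i>0\}$ have a single kind. Then
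the winner of the harm game is computable in polynomial space. It does not
change when a finite coordinate $x_i>B$ is replaced by another finite value
above $B$.
\end{lemma}

\begin{proof}
One side, which we call Min, wins exactly when $(T_i)_{i\in A}$ lies in a
downward closed set $\mathcal U$. This side is $j$ if $A$ consists of safety
players, and the coalition otherwise. Following~\cite{EM}, consider the finite
game that stops at the first repetition of the pair formed by the current
vertex and the set of targets of $A$ visited so far. Unvisited targets get the
time $\infty$, and Min wins if the resulting vector is in $\mathcal U$.

If Min wins the finite game, he wins the infinite one, since prolonging a path
can only decrease its times. Suppose that his opponent wins the finite game.
In the infinite game, the opponent applies that strategy to the history from
which each cycle of pairs has been erased as soon as it closed. After the last
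new target is visited, some cycle closes. At this moment, the erased history
followed by this cycle is a complete play of the finite game that is
consistent with the strategy. Its time vector is outside $\mathcal U$ and is
at most the true one, so the true vector is outside $\mathcal U$ as well.

The two games thus have the same winner. The finite game lasts at most $2n|V|$
moves. It can therefore be solved in polynomial space, and its finite times
are at most $B$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:up} for non-mixed signatures]
Let $M$ exceed $B$ and all finite interval endpoints. Guess a witness
backwards, one step at a time, and store each finite coordinate $x_i$ as
$\min(x_i,M)$. Coordinates only increase in this direction, so the stored
values can be updated. By Lemmas~\ref{lem:own} and~\ref{lem:cap}, they suffice
to check stability, and they also suffice to check the constraints. The
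procedure uses polynomial space, and Savitch's theorem applies. \qed
\end{proof}

\subsection{Two Players}\label{sec:two}

\begin{proof}[of Theorem~\ref{thm:up} for two players]
The \emph{node} of a configuration $(v,x)$ is the pair $(v,\{i\mid x_i=0\})$.
Let $j$ own $v$ and let $i$ be the other player. Put $y_j=\Val_j(v)$. Let
$y_i$ be the value of $T_i$ from $q(v,x)$ in $G_j$, when $j$ maximizes
$\eps_iT_i$. Replace each of these numbers by $0$ if the corresponding
coordinate of $x$ is $0$. They depend only on the node and are computable in
polynomial time. By Lemma~\ref{lem:own}, $(v,x)$ is stable iff
\begin{equation}\label{eq:lex}
(\eps_jx_j,-\eps_ix_i)\le_{\mathrm{lex}}(\eps_jy_j,-\eps_iy_i).
\end{equation}
Over the occurrences of one node in a run, each coordinate is either constant
or strictly decreasing. So the left side of~\eqref{eq:lex} is monotone, and it
suffices to check the first and the last occurrence of each node.

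Guess the nodes of a witness and the order of their first and last
occurrences. These positions cut the witness into $O(|V|)$ pieces. The inner
nodes of a piece must have their first cut point at or before its start, and
their last one at or after its end.

For each piece, treat its two ends as fresh copies of their nodes. Guess the
connected set of edges that it uses, and introduce a positive integer unknown
for the multiplicity of each edge. By Euler's theorem, the unknowns describe a
path iff they satisfy the flow equations. The type says which coordinates are
infinite, and the others are linear in the unknowns at each cut point. Thus
\eqref{eq:lex} and the interval constraints become Boolean combinations of
linear inequalities. Finality is checked in polynomial time. Since integer
linear feasibility is in NP, so is our problem. \qed
\end{proof}

\subsection{Three Players}

Assume that $n=3$ and that the signature is mixed. Times can no longer be
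capped, as Example~\ref{ex:parity} shows. Lemma~\ref{lem:belt} says that
stability is instead given by linear inequalities with few distinct slopes and
periodic constant terms. Lemma~\ref{lem:short} shortens paths that are subject
to such inequalities.

Let $j$ be a player whose opponents are a reachability player $R$ and a safety
player $S$. For $t\in\Z$, let
\[
p_t(\pi)=\begin{cases}
T_R(\pi)&\text{if }T_S(\pi)<t,\\
T_R(\pi)-1&\text{if }T_S(\pi)=t,\\
-\infty&\text{if }T_S(\pi)>t.
\end{cases}
\]
For a vertex $q$ of $G_j$, let $f_q(t)\in\Z\cup\{\pm\infty\}$ be the supremum
of the amounts that $j$ can guarantee for $p_t$ from $q$. If $x_R$ and $x_S$
are finite and positive, then
\begin{equation}\label{eq:f}
\text{$j$ wins the harm game for $x$ from $q$}\iff x_R\le f_q(x_S).
\end{equation}

The function $f_q$ is nondecreasing, and equals $-\infty$ for $t<0$. If
$q\in F_R\cup F_S$, one of the two times is $0$, and
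Proposition~\ref{prop:zs}(ii) computes $f_q$. In that case $f_q$ is constant
for $t>B$, and its finite values lie in $[-1,B]$. For the other vertices,
\begin{equation}\label{eq:rec}
f_q(t)=\operatorname*{opt}_{(q,q')}\
\big(w_R(q,q')+f_{q'}(t-w_S(q,q'))\big),
\end{equation}
where opt is $\max$ if $j$ owns $q$, and $\min$ otherwise. By induction, every
finite value $f_q(t)$ lies in $[-1,Wt+B]$.

\begin{lemma}\label{lem:belt}
There are integers $M\ge BW$ and $P\ge1$, at most doubly exponential in the
size of the game, such that the following hold for every vertex $q$ of $G_j$.
\begin{enumerate}
\item[(i)] For $t>M$, either $f_q$ is a constant $\pm\infty$, or
$f_q(t)-\chi_qt$ is finite and has period $P$, for some rational
$\chi_q\in[0,W]$ with denominator at most $2|V|W$.
\item[(ii)] If one of $x_R,x_S$ is fixed in $\{1,\dots,BW\}$, the winner of
the harm game from $q$ is the same for all finite values of the other above
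$M$.
\item[(iii)] If one of them is fixed in $\{0,\infty\}$, the winner is the same
for all finite values of the other above $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Replace the edges leaving each vertex of $F_R\cup F_S$ by a loop with
$(w_R,w_S)=(0,1)$. Then~\eqref{eq:rec} holds at all vertices for $t\ge B+2$.
The \emph{status} of $f_q(t)$ is $-\infty$, finite or $+\infty$. By
monotonicity, the vector of statuses changes at most $4|V|$ times. For
$t\ge B+2$, it is a fixed function of the $W$ preceding vectors. Hence it is
constant from some exponentially bounded $t_0\ge B+2$ on. Delete the vertices
whose eventual status is infinite. The remaining graph has no dead end,
and~\eqref{eq:rec} holds in it for $t\ge t_0+W$.

On this graph, consider the mean-payoff game with weights $w_R-\chi w_S$, in
which $j$ maximizes. Its value at $q$ is continuous in $\chi$, nonnegative for
$\chi=0$, and nonpositive for $\chi=W$. Let $\chi_q\in[0,W]$ be a zero. A pair
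of memoryless optimal strategies produces a simple cycle of weight $0$, so
$\chi_q$ has denominator at most $2|V|W$.

Under the optimal strategy of $j$, all cycles reachable from $q$ have
nonnegative weight. So all finite paths from $q$ have weight at least
$-2|V|W^2$. Unfold~\eqref{eq:rec} from $(q,t)$ until the argument drops below
$t_0+W$. Follow this strategy at the vertices of $j$, and a minimizing edge
elsewhere. This gives an exponential lower bound on
$e_q(t)=f_q(t)-\chi_qt$. The optimal strategy of the coalition gives an upper
bound in the same way. Thus $|e_q(t)|\le K_0$ for all $q$ and $t\ge t_0$,
where $K_0$ is exponential.

If the edge $(q,q')$ attains the optimum in~\eqref{eq:rec} at some
$t\ge t_0+W$, then $|\chi_q-\chi_{q'}|\,t\le2K_0+W^2$. Distinct slopes differ
by at least $(2|V|W)^{-2}$. Beyond an exponential threshold we therefore have
\[
e_q(t)=\operatorname*{opt}_{(q,q'):\ \chi_{q'}=\chi_q}
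\big(w_R(q,q')-\chi_qw_S(q,q')+e_{q'}(t-w_S(q,q'))\big).
\]
So the vector $e(t)$ is a fixed function of the $W$ preceding vectors. Each
entry takes exponentially many values, and there are doubly exponentially many
windows of $W$ vectors. Hence $e$ has a period $P$ from some $t_1$ on, with
$P$ and $t_1$ at most doubly exponential. Put $M=t_1+P(BW+1)+BW^2+B$.

(ii) We use~\eqref{eq:f}. If $x_S\le BW$ and $x_R>M$, then $j$ wins iff
$f_q(x_S)=+\infty$. Now let $x_R\le BW$ and $x_S>M$. If $f_q$ is eventually
infinite, or if $\chi_q=0$, then $f_q$ is constant from $t_1$ on. Otherwise it
gains at least $1$ per period, so $f_q(x_S)\ge BW$ and $j$ wins.

(iii) If the fixed coordinate is $0$, apply Lemma~\ref{lem:cap}. Let
$x_S=\infty$ and $B<x_R<\infty$. Then $j$ wins if he can avoid $F_R$ forever,
and otherwise the coalition forces $T_R\le B$. Let $x_R=\infty$ and
$B<x_S<\infty$. To win, $j$ must force a visit to $F_S$ while avoiding $F_R$
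forever. If he can do so, he can do so with $T_S\le B$. This follows from
Proposition~\ref{prop:zs}(ii), applied to the subgraph from which he can avoid
$F_R$ forever. \qed
\end{proof}

The next lemma does not refer to games. The exponent in its bound is
proportional to the number of slopes and does not depend on the number of
states.

\begin{lemma}\label{lem:short}
Let $N\ge2$ and let $H$ be a graph with at most $N$ states. Each edge adds
integers from $[0,N]$ to two counters $X$ and $Y$. Each state $h$ carries a
test $X\ge\chi_hY+\beta_h$, where $|\beta_h|\le N$ and the \emph{slope}
$\chi_h\in[0,N]$ is a rational with denominator at most $N$. Let $m$ be the
number of distinct slopes. Call a path \emph{legal} if, starting with $X=Y=0$,
it passes all the tests that it meets. If two states are joined by a legal
path, then they are joined by a legal path of length $N^{O(m)}$.
\end{lemma}

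\begin{proof}
For a slope $\chi$, put $Z_\chi=X-\chi Y$. A path with at most $N$ edges
changes $Z_\chi$ by at most $U=N^3$. A cycle is \emph{$\chi$-positive} if it
increases $Z_\chi$. It then does so by at least $1/N$, and it is positive for
all smaller slopes too. Put $K=(m+1)U$ and $Y^*=3KN^2$. Distinct slopes differ
by at least $N^{-2}$, so
\begin{equation}\label{eq:gap}
\text{if $Y\ge Y^*$ and $Z_\chi\ge-2K$, then $Z_\theta\ge K$ for every slope
$\theta<\chi$.}
\end{equation}
In that case all tests of slope below $\chi$ are passed.

We build a new path from the given one, and use primes for its counters. Say
that $(X',Y')$ \emph{$k$-dominates} $(X,Y)$ if $Y'\ge Y^*$ and
$Z'_\chi\ge\min(Z_\chi,k)$ for every slope $\chi$ with $Z_\chi\ge-k$. If
$k\ge N$, then $(X',Y')$ passes every test that $(X,Y)$ passes.

Consider the shortest prefix that reaches $Y\ge Y^*$, or the whole path if
there is none. Put $X^*=K+N(Y^*+N)$. On this prefix, $X\ge X^*$ implies
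$Z_\chi\ge K$ for all slopes. So the tests depend only on the triple
$(h,\min(X,X^*),Y)$, and each edge updates this triple deterministically. By
cutting out repetitions of the triple, we get a legal path of length
$N^{O(1)}$ with the same last triple. If the prefix is the whole path, we are
done. Otherwise the new counters $K$-dominate the old ones.

Cut the rest of the path at each position whose slope exceeds all earlier
slopes of this rest. We obtain at most $m$ segments. Consider a segment from
position $p$ to position $p^+$, and let $\theta$ be the slope at $p$. All its
states have slope at most $\theta$, except that the slope at $p^+$ is larger
when the segment is not the last. Suppose that the new path has reached the
state at $p$ and $(k+U)$-dominates there, where $U\le k\le K-U$. We extend it
legally to the state at $p^+$, multiplying its length by $N^{O(1)}$ at most.
If the segment is not the last, we also obtain $k$-domination at $p^+$. As
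$K=(m+1)U$, this can be done for all the segments in turn, which proves the
lemma.

Decompose the segment into a simple path and simple cycles, by erasing each
cycle when it closes. If the segment is not the last, let $\chi$ be the
largest slope with $Z_\chi(p^+)\ge-k$. The test at $p^+$ shows that $\chi$
exists and that $\chi>\theta$. By~\eqref{eq:gap}, to obtain $k$-domination,
and hence to pass this test, it suffices to arrive with
$Z'_\chi\ge\min(Z_\chi(p^+),k)$.

\emph{Case 1: the segment is not the last and no erased cycle is
$\chi$-positive.} The simple path changes $Z_\chi$ by some
$\Delta\ge Z_\chi(p^+)-Z_\chi(p)$, with $|\Delta|\le U$. Thus
$Z_\chi(p)\ge-k-U$, and we start with $Z'_\chi\ge\min(Z_\chi(p),k+U)$. Follow
the simple path. We have $Z'_\chi\ge-k-2U\ge-2K$ throughout, so the tests
before $p^+$ are passed by~\eqref{eq:gap}. We arrive with
$Z'_\chi\ge\min(Z_\chi(p^+),k)$.

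\emph{Case 2: otherwise.} The test at $p$ gives $Z_\theta(p)\ge-N$, so we
start with $Z'_\theta\ge\min(Z_\theta(p),k+U)$. Follow the segment, omitting
the erased cycles, until the first $\theta$-positive cycle $C$ closes, or
until the segment ends if there is none. We keep $C$. The resulting path has
at most $N$ edges, and no omitted cycle increases $Z_\theta$. So at the copy
of an original position $l$ we have
\[
Z'_\theta\ge\min(Z_\theta(l),k)\qquad\text{and}\qquad Z'_\theta\ge-N-U.
\]
The first inequality takes care of the tests of slope $\theta$. The second,
with~\eqref{eq:gap}, takes care of the smaller slopes. If $C$ does not exist,
then the segment is the last one and we are done.

Otherwise repeat $C$ until $Z'_\theta\ge4U$. This takes $N^{O(1)}$
repetitions. They are legal, because $Z'_\theta$ is higher at each state than
on the first traversal. If the segment is the last, finish along a simple path
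within the segment.

If it is not the last, take a $\chi$-positive erased cycle $C^+$. It is
$\theta$-positive, so it closes no earlier than $C$. Go to it along a simple
path within the segment, repeat it until $Z'_\chi\ge k+U$, and go to the state
at $p^+$ along another such path. Since $Z'_\chi\ge-N^2\ell$ after $\ell$
edges, at most $N(K+N^2\ell)$ repetitions are needed.

In both situations $Z'_\theta\ge2U$ after we leave $C$, so all tests of slope
at most $\theta$ are passed. In the second one we arrive with $Z'_\chi\ge k$,
as required. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:up} for three players]
We may assume that the signature is mixed. Two players have the same kind.
Choose $M$ and $P$ so that Lemma~\ref{lem:belt} holds for both of them, and so
that $M$ exceeds all finite interval endpoints. The \emph{abstraction} of a
configuration keeps its vertex and its coordinates in
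$\{0,\dots,M\}\cup\{\infty\}$. Of any other coordinate it keeps only the
residue modulo $P$ and the fact that it is large. Given a witness that meets
the constraints, we show that there is one of doubly exponential length.

Name the two players of the same kind $i$ and $j$ so that, if $F_j$ is
visited, then $F_i$ is visited too and its first visit is no earlier. Every
configuration of the witness then satisfies
\begin{equation}\label{eq:order}
0<x_j<\infty\ \Longrightarrow\ 0<x_i<\infty\text{ and }x_j\le Wx_i.
\end{equation}
Let $R$ and $S$ be the opponents of $j$, namely $i$ and the third player.

Let $H$ be the graph whose states are the abstractions of the configurations
of the witness, and whose edges are its steps, reversed. A reversed step adds
fixed amounts to the finite coordinates, and such additions are compatible
with abstraction. The final configuration is its own abstraction. So every
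path of $H$ from it lifts to a reversed sequence of steps with the same
abstractions. Let $X$ and $Y$ count $x_R$ and $x_S$. A counter stays at $0$ if
its coordinate is infinite.

Let $h$ be a state of $H$, with vertex $v$. We determine which configurations
with abstraction $h$ are stable. Since $M\ge B$, the state $h$ tells us which
case of Lemma~\ref{lem:own} applies, and it decides stability in the first
case. In the second case we must solve a harm game.
\begin{itemize}
\item If the third player owns $v$, then $h$ decides the winner by
Lemma~\ref{lem:cap}.
\item If $i$ owns $v$, then $x_i\in\{0,\Val_i(v)\}$ is infinite or at most
$B$. By~\eqref{eq:order}, $x_j$ is infinite or at most $BW$, and $h$ records
it exactly. So $h$ decides the winner by Lemma~\ref{lem:belt}(ii) and~(iii),
applied to player $i$.
\item If $j$ owns $v$ and one of $x_R,x_S$ is $0$ or $\infty$, then $h$
decides the winner by Lemma~\ref{lem:belt}(iii).
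\item In the remaining case, stability means $X\ge f_q(Y)+1$ with $q=q(v,x)$,
by~\eqref{eq:f}. Given $h$, this condition is either constant or of the form
$X\ge\chi_hY+\beta_h$. Here $\chi_h=0$ if $x_S\le M$, and $\chi_h=\chi_q$
otherwise, by Lemma~\ref{lem:belt}(i).
\end{itemize}
When $h$ decides stability, the answer is positive, because $h$ comes from a
witness. We then give $h$ the test $X\ge0$.

Legal paths from the final state to the initial one now lift to witnesses that
meet the constraints, and the given witness yields such a path. The graph $H$
satisfies the hypotheses of Lemma~\ref{lem:short} with $N$ doubly exponential
and $m\le2|V|+1$. Hence there is a witness of doubly exponential length.

The algorithm guesses it step by step. Its coordinates have exponentially many
bits. Stability is checked in exponential space through Lemma~\ref{lem:own},
as follows. If Lemma~\ref{lem:cap} applies, we use it. If the two opponents
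have different kinds and finite positive coordinates, we
evaluate~\eqref{eq:rec} for increasing $t$, keeping only the last $W$ vectors.
Otherwise one of their coordinates is infinite. We then cap the other at $B+1$
if it is finite, by Lemma~\ref{lem:belt}(iii), and solve the exponentially
large B\"uchi game with monitors. Savitch's theorem completes the proof. \qed
\end{proof}

\section{Variations of the Model}\label{sec:var}

Theorem~\ref{thm:up} shows that undecidability needs four players and both
kinds of objective. We now show that it also needs security and non-unit
costs. In this section the signature is part of the input.

\subsection{Nash Equilibria}

For reachability objectives, results of the following form appear
in~\cite{BBGT,BGR}.

\begin{proposition}
The constrained problem for Nash equilibria is in NP.
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:char} applies to Nash equilibria. A configuration
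$(v,x)$ with $v\in V_j$ is now stable iff $x_j=0$ or
$\eps_jx_j\le\eps_j\Val_j(v)$. This condition is monotone over the occurrences
of a node, and a run uses at most $(n+1)|V|$ nodes. The algorithm of
Section~\ref{sec:two} therefore applies. \qed
\end{proof}

\subsection{Unit Costs}

\begin{proposition}
If all costs equal $1$, the constrained problem for secure equilibria is in
EXPSPACE.
\end{proposition}

\begin{proof}
Let $\mu$ assign to each player one of the monitor states pending, early,
exact and late. For a vector $x$, let $\mathit{Win}(x)$ be the set of triples
$(j,u,\mu)$ such that $j$ wins the B\"uchi game of Lemma~\ref{lem:char} from
$u$, when the monitors start in $\mu$ and each pending monitor $i$ holds
$x_i$. We allow $i$ to be pending only if $x_i>0$ and $u\notin F_i$. This set
has exponential size, and it determines the stability of every $(v,x)$.

Consider a step $(v,x)\to(v',x')$. Every edge $(u,u')$ takes a pending
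countdown from $x_i$ to $x_i'$, because all costs are $1$. If $x_i'=0$, the
monitor becomes exact when $u'\in F_i$, and late otherwise. If $x_i'>0$, it
becomes early when $u'\in F_i$, and stays pending otherwise. So
$\mathit{Win}(x)$ is determined by $\mathit{Win}(x')$ and by the positions of
the zeros in $x$ and $x'$.

For $x\in\{0,\infty\}^\Pi$, we compute $\mathit{Win}(x)$ directly in
exponential time. We then guess a witness backwards, storing its current
vertex, the set $\mathit{Win}(x)$, and the coordinates of $x$ capped above the
interval endpoints. \qed
\end{proof}

\section{Conclusion and Perspectives}

For positive integer costs and every fixed signature with at least two
players, we have determined the complexity of finding a secure equilibrium of
a given type. The property that Brihaye, Bruy\`ere and De~Pril proved for two
reachability players holds in general: every achievable type is achievable
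with finite memory. It is effective exactly when there are at most three
players or a single kind of objective.

Several questions remain. We do not know the exact complexity for unit costs
and an arbitrary mixed signature. Our four-player construction uses three cost
functions that satisfy a linear relation on the labeled edges, and it would be
useful to know which restrictions on the cost functions restore decidability.
The construction also relies on threats that are not credible. It therefore
says nothing about the subgame perfect secure equilibria of~\cite{BBDG}, for
which the same classification can be sought.

\begin{thebibliography}{99}

\bibitem{BRB} L.~Brice, J.-F.~Raskin, and M.~van den Bogaard. Rational
verification for Nash and subgame-perfect equilibria in graph games. In
\emph{MFCS}, 2023.

\bibitem{BBD} T.~Brihaye, V.~Bruy\`ere, and J.~De~Pril. On equilibria in
quantitative games with reachability/safety objectives. arXiv:1205.4889, 2012.

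\bibitem{BBDG} T.~Brihaye, V.~Bruy\`ere, J.~De~Pril, and H.~Gimbert. On
(subgame perfect) secure equilibrium in quantitative reachability games.
\emph{Log. Methods Comput. Sci.}, 9(1), 2013. arXiv:1205.6346.

\bibitem{BBGRB} T.~Brihaye, V.~Bruy\`ere, A.~Goeminne, J.-F.~Raskin, and
M.~van den Bogaard. The complexity of subgame perfect equilibria in
quantitative reachability games. \emph{Log. Methods Comput. Sci.}, 16(4),
2020. arXiv:1905.00784.

\bibitem{BBGT} T.~Brihaye, V.~Bruy\`ere, A.~Goeminne, and N.~Thomasset. On
relevant equilibria in reachability games. arXiv:1907.05481, 2019.

\bibitem{BGR} V.~Bruy\`ere, C.~Grandmont, and J.-F.~Raskin. As soon as
possible but rationally. In \emph{CONCUR}, 2024.

\bibitem{BMR} V.~Bruy\`ere, N.~Meunier, and J.-F.~Raskin. Secure equilibria in
weighted games. In \emph{CSL-LICS}, 2014. arXiv:1402.3962.

\bibitem{CKS} A.~K. Chandra, D.~C. Kozen, and L.~J. Stockmeyer. Alternation.
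\emph{J. ACM}, 28(1):114--133, 1981.

\bibitem{CHJ} K.~Chatterjee, T.~A. Henzinger, and M.~Jurdzi\'nski. Games with
secure equilibria. \emph{Theor. Comput. Sci.}, 365(1--2):67--82, 2006.

\bibitem{DFKSV} J.~De~Pril, J.~Flesch, J.~Kuipers, G.~Schoenmakers, and
K.~Vrieze. Existence of secure equilibrium in multi-player games with perfect
information. In \emph{MFCS}, LNCS 8635, pages 213--225, 2014. arXiv:1405.1615.

\bibitem{EM} A.~Ehrenfeucht and J.~Mycielski. Positional strategies for mean
payoff games. \emph{Int. J. Game Theory}, 8:109--113, 1979.

\bibitem{FJ} J.~Fearnley and M.~Jurdzi\'nski. Reachability in two-clock timed
automata is PSPACE-complete. arXiv:1302.3109, 2013.

\bibitem{GTW} E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors. \emph{Automata,
Logics, and Infinite Games}. LNCS 2500. Springer, 2002.

\bibitem{HLMT} P.~Hofman, S.~Lasota, R.~Mayr, and P.~Totzke. Simulation
problems over one-counter nets. \emph{Log. Methods Comput. Sci.}, 12(1), 2016.

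\bibitem{JOS} P.~Jan\v{c}ar, P.~Osi\v{c}ka, and Z.~Sawa. Countdown games, and
simulation on (succinct) one-counter nets. arXiv:2008.11753, 2020.

\bibitem{KBB} L.~Khachiyan, E.~Boros, K.~Borys, K.~Elbassioni, V.~Gurvich,
G.~Rudolf, and J.~Zhao. On short paths interdiction problems: total and
node-wise limited interdiction. \emph{Theory Comput. Syst.}, 43(2):204--233,
2008.

\bibitem{LW} U.~Larsson and J.~W\"astlund. From heaps of matches to the limits
of computability. \emph{Electron. J. Combin.}, 20(3), 2013.

\bibitem{MTS} H.~Mizuno, Y.~Takata, and H.~Seki. Complexity of the existence
of constrained secure equilibria in multi-player games. arXiv:2509.01870,
2025.

\bibitem{UW} M.~Ummels and D.~Wojtczak. The complexity of Nash equilibria in
stochastic multiplayer games. \emph{Log. Methods Comput. Sci.}, 7(3), 2011.

\end{thebibliography}

\end{document}
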